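\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dir}{\operatorname{dir}}

\begin{document}

\title{Exact asymptotics of the Gaussian width of low rank tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noise that survives a low-rank approximation is controlled by the Gaussian width of the unit $m\times\dots\times m$ tensors of dimensionality $d$ and canonical rank at most $R$. We find its asymptotics as $d\to\infty$, uniformly in $m$. For real tensors of rank two the width is $(1+o(1))\sqrt{2d(m-1)\ln d}$, whereas the known bound was $O(\sqrt{md^2\ln m})$. In general the squared width is $(1+o(1))M(1-d^{-Rd(m-1)/M})$, where $M=m^d$. Over $\mathbb C$ we prove this for all ranks. Over $\mathbb R$ we prove it for $R\le\max\{d^{1/13},md^{o(1)}\}$, and for all ranks if the coefficient vector of the decomposition has norm at most $\exp(d^{o(1)})$. In the remaining real cases the formula holds within a factor $2+o(1)$.
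\end{abstract}

\section{Introduction}

Measured data are often cleaned of additive noise by fitting a model with few parameters. Low-rank tensors suit this purpose well: reshaping a fixed amount of data into more dimensions shortens the list of parameters, so less noise should pass through the fit. The main obstacle to a proof is that tensors of canonical rank at most $R\ge2$ do not form a closed set \cite{silva}. A tensor of unit norm may be a sum of huge rank-one terms that nearly cancel.

Petrov and Zamarashkin \cite{pz} reduced the filtering problem to a Gaussian width and overcame this obstacle for $R=2$. Their main theorem bounds the correlation of a standard Gaussian tensor with all real unit tensors of rank two by $\mu\sqrt{md^2\ln m}$, with high probability and an unspecified constant $\mu$. From experiments they proposed the order $\sqrt{Rmd\ln d}$ for general $R$. The best published estimate for general $R$ known to us follows from the covering numbers of Zhang and Kileel \cite{zk}, and has order $\sqrt{Rmd^2\ln m}$.

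More is known for rank one, where nothing cancels. Tomioka and Suzuki \cite{ts} proved the bound $O(\sqrt{md\ln d})$, and lower bounds of this order for $m=2$ appear in \cite{as,ll}. For fixed $m$ and $d\to\infty$, Dartois and McKenna \cite{dm} proved the upper bound $(1+o(1))\sqrt{d(m-1)\ln d}$, which they expected to be tight; see also \cite{dm2}.

The aim of this work is to find the width itself, with its leading constant, for higher ranks. Theorem \ref{th:main} gives two-sided bounds for all $m$ and $R$ over both fields. Theorem \ref{th:one} shows that for $R\le d^{1/13}$ the real width is $\sqrt R$ times the rank-one width, up to a polynomially small relative error. The real case takes most of the work, because a direct count by algebraic degree overestimates the real width by a factor $\sqrt2$.

\section{The noise perturbation functional}

Let $\F=\mathbb R$ or $\mathbb C$, and let $\beta=1$ or $2$ accordingly. For $m,d\ge2$ put
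\[
M=m^d,\qquad n=d(m-1),\qquad D=\beta M .
\]
We regard $(\F^m)^{\otimes d}$ as $\mathbb R^D$. The norm $\|\cdot\|$ is the Frobenius norm, $(\cdot,\cdot)$ is the real part of the Frobenius inner product, and $\|\cdot\|_2$ is the operator norm. The noise $N$ has independent standard $\F$-Gaussian entries of variance one, so $g=\sqrt\beta N$ is standard Gaussian in $\mathbb R^D$. The letter $C$ denotes absolute constants that may change from line to line, and $d_0$ is a sufficiently large absolute constant.

Let $\cK_R$ be the set of tensors of canonical rank at most $R$ over $\F$, and let $T\in\cK_R$. As in \cite{pz}, an algorithm applied to $T+N$ is only required to return some $X\in\cK_R$ that fits the data at least as well as $T$ does. The largest error it can make is
\[
\varepsilon(T,N)=\sup\{\|X-T\|:\ X\in\cK_R,\ \|X-T-N\|\le\|N\|\}.
\]
Other noise levels follow by scaling.

\section{The Gaussian width framework}

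For a set $S$ of unit tensors let
\[
\|N\|_S=\sup_{V\in S}(N,V),\qquad w(S)=\E\|N\|_S .
\]
Write $\dir A$ for the closure of $\{V/\|V\|:0\ne V\in A\}$. We use the sets
\begin{align*}
\cS_{R,\Omega}&=\Big\{V=\sum_{i=1}^R\lambda_ix_i:\ \|V\|=1,\ \sum_i|\lambda_i|^2\le\Omega^2\Big\},\qquad \cS_R=\cS_{R,\infty},\\
\cS_R(T)&=\dir(\cK_R+\F T),
\end{align*}
where $x_i=\bigotimes_sx_i^{(s)}$ have unit factors. The quantity bounded in \cite{pz} is $\|N\|_{\cS_2}$ over $\mathbb R$.

As observed in \cite{pz}, the condition on $X$ says that $\|X-T\|^2\le2(N,X-T)$. When $T=0$ it is satisfied by $X=2(N,V)V$ for every $V\in\cS_R$. Hence
\begin{equation}\label{eq:err}
\varepsilon(T,N)\le2\|N\|_{\cS_R(T)},\qquad \varepsilon(0,N)=2\|N\|_{\cS_R}.
\end{equation}

Every $1$-Lipschitz function $F$ satisfies the Gaussian concentration inequality \cite{blm}
\begin{equation}\label{eq:conc}
\E e^{t(F(g)-\E F(g))}\le e^{t^2/2},\qquad t\in\mathbb R .
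\end{equation}
So the expected maximum of $K$ such functions exceeds the largest of their means by at most $\sqrt{2\ln K}$. Also,
\begin{equation}\label{eq:tail}
\mathbb P\{|\,\|N\|_S-w(S)|>t\}\le2e^{-t^2/2},
\end{equation}
and it remains to compute $w(S)$. The answer involves the increasing concave function
\[
\Psi(x)=M(1-e^{-x/M}).
\]
It satisfies $\frac12\min\{x,M\}\le\Psi(x)\le\min\{x,M\}$, and $\Psi(ax)\le a\Psi(x)$ for $a\ge1$.

Finally, $H(S,\delta)$ is the logarithm of the least size of a $\delta$-net for $S$ made of unit vectors, not necessarily from $S$. Recall that for $\delta\le1$ the unit sphere of $\mathbb R^m$ has a $\delta$-net with at most $(C/\delta)^{m-1}$ points.

\section{Bounds for the set of rank-$R$ tensors}

\begin{theorem}[Gaussian width of unit rank-$R$ tensors]\label{th:main}
Let $m\ge2$, $R\ge1$ and $2\le\Omega\le\infty$. Put
\[
\rho=1\ \text{ if }\F=\mathbb C,\qquad \rho=\min\{d,\ 1+R/m,\ \ln(e\Omega)\}\ \text{ if }\F=\mathbb R .
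\]
For $d\ge d_0$,
\begin{equation}\label{eq:main}
\Big(1-\frac C{\ln d}\Big)\Psi(Rn\ln d)\le w(\cS_{R,\Omega})^2\le\Big(1+C\frac{\ln\ln d}{\ln d}\Big)\Psi\big(Rn\ln(\rho d)\big).
\end{equation}
The bounds for $\Omega=\infty$ also hold for $w(\cS_R(T))^2$, for every $T\in\cK_R$. For all $d\ge2$, these squared widths are within absolute constant factors of $\min\{M,Rn\ln d\}$.
\end{theorem}

The two sides of (\ref{eq:main}) agree asymptotically whenever $\rho=d^{o(1)}$, and their ratio is always at most $2+o(1)$. For real rank two we have $\rho\le2$, so (\ref{eq:tail}) gives, for all $m\ge2$ and $d\ge d_0$,
\[
\mathbb P\Big\{\Big|\,\|N\|_{\cS_2}-\sqrt{2n\ln d}\,\Big|>C\sqrt{\frac n{\ln d}}\,\ln\ln d+t\Big\}\le2e^{-t^2/2}.
\]

The plan of the proof is as follows.
\begin{itemize}
\item We convert nets into widths with no loss in the leading constant. The upper bound then reduces to
\begin{equation}\label{eq:goal}
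H(S,\delta)\le Rn\Big(\frac\beta2\ln(\rho d)+C\ln\ln d+C\ln\frac1\delta\Big),\qquad 0<\delta\le\frac12 .
\end{equation}
\item A count by algebraic degree is insensitive to cancellation. It gives (\ref{eq:goal}) over $\mathbb C$, but over $\mathbb R$ only with $\rho=d$.
\item Over $\mathbb R$ we apply the count to families of much smaller degree. These come either from short blocks of modes or from truncated expansions at random centers.
\item For the lower bound we add $R$ random rank-one terms to Gaussian noise, and show that the sum is still nearly Gaussian.
\end{itemize}

The first lemma combines the converse part of Shannon's rate--distortion theorem \cite{ct} with standard chaining.

\begin{lemma}[From nets to width]\label{l:width}
Let $a,b\ge0$, and suppose that $H(S,\delta)\le h_\delta:=a+b\ln(1/\delta)$ for all $0<\delta\le1/2$. Then $w(S)^2\le(1+C\delta)\Psi(2h_\delta/\beta)$ for each such $\delta$.
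\end{lemma}

\begin{proof}
Take a $\delta$-net $v_1,\dots,v_K$ with $\ln K\le h_\delta$. Let $J$ maximize $(g,v_j)$ and put $u=\E(g,v_J)$. Then $\E\|g-uv_J\|^2=D-u^2$. The Gaussian law maximizes the differential entropy $\mathsf h$ at a given second moment, so
\[
\tfrac D2\ln(2\pi e)=\mathsf h(g)\le\ln K+\mathsf h(g-uv_J)\le h_\delta+\tfrac D2\ln\big(2\pi e(1-u^2/D)\big).
\]
Thus $u^2\le\beta\Psi(2h_\delta/\beta)$.

Let $p_j(V)$ be the point nearest to $V$ in a $2^{-j}\delta$-net of logarithmic size at most $(j+1)h_\delta$, using the net above for $j=0$. The increments $p_j(V)-p_{j-1}(V)$ have norm at most $3\cdot2^{-j}\delta$ and take at most $e^{(2j+1)h_\delta}$ values. Summing over $j\ge1$ gives $\E\sup_V(g,V-p_0(V))\le C\delta\sqrt{h_\delta}$. This expectation is also at most $\delta\sqrt D$. It is therefore at most $C\delta\sqrt{\beta\Psi(2h_\delta/\beta)}$. Add $u$ and divide by $\sqrt\beta$.
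\end{proof}

For $x\ge1$ put $\phi(x)=\ln x+\ln\ln(ex)+7$. Note that $\phi(x/\delta)\le\phi(x)+2\ln(1/\delta)$ for $\delta\le1$. Polynomial images were used for canonical tensors in \cite{zk}. We need a count that is free of the ambient dimension, and obtain it from classical tools. The real part uses Dudley's random separation argument \cite{dudley}.

\begin{lemma}[Polynomial families]\label{l:poly}
Let $f$ be a polynomial map of degree at most $\ell\ge1$ from $\F^k$ to a finite-dimensional inner product space over $\F$. Let $S=\dir f(\F^k)$ and $0<\delta\le1$.
\begin{itemize}
\item[(a)] If $\F=\mathbb R$, then $H(S,\delta)\le k\,\phi(\ell/\delta)$.
\item[(b)] If $\F=\mathbb C$ and the image of $f$ is closed under scalar multiplication, then $H(S,\delta)\le k\ln\ell+2k\ln(3/\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to bound the size $P$ of a set of normalized values of $f$ with pairwise distances above $\delta$.

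(a) We may assume $u:=P^{1/k}\ge e$. A uniformly random hyperplane through the origin separates two given points of the set with probability at least $\delta/\pi$. Let $q=\lceil2\pi\delta^{-1}\ln P\rceil$, so that $k\le q\le8k\delta^{-1}\ln u$. Since $\binom P2e^{-q\delta/\pi}<1$, some $q$ linear functionals give the points distinct sign vectors in $\{\pm1\}^q$.

By Warren's theorem \cite{warren}, $q\ge k$ real polynomials of degree at most $\ell$ in $k$ variables realize at most $(4e\ell q/k)^k$ such sign vectors. Hence $u\le A\ln u$ with $A=32e\ell/\delta$. Since $\ln u\le\sqrt u$, we get $u\le A^2$, and then $u\le2A\ln A\le e^{\phi(\ell/\delta)}$.

(b) The Zariski closure $Z$ of the image is an irreducible cone of dimension $q\le k$. A generic affine subspace of codimension $q$ meets $Z$ in $\deg Z$ points, all in the image. Its preimage has at least $\deg Z$ irreducible components, and at most $\ell^q$ by B\'ezout's inequality. So $\deg Z\le\ell^k$.

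Let $\omega$ be the volume of the unit ball of $\mathbb R^{2q}$. The $2q$-dimensional volume of $Z$ in a ball of radius $r$ equals $\omega r^{2q}\deg Z$ if the center is the origin. By Lelong's inequality it is at least $\omega r^{2q}$ if the center is any point of $Z$ \cite{chirka}. Our points are centers of disjoint balls of radius $\delta/2$ inside the ball of radius $1+\delta/2$. Thus $P\le\ell^k(3/\delta)^{2k}$.
\end{proof}

Apply the lemma to the map
\begin{equation}\label{eq:map}
(\alpha,\lambda,y)\mapsto\alpha T+\sum_{i=1}^R\lambda_i\bigotimes_{s=1}^d\binom1{y_{is}},\qquad y_{is}\in\F^{m-1}.
\end{equation}
It has degree $d+1$ and $R(n+1)+1\le Rn(1+2/d)$ variables, and its image is dense in $\cK_R+\F T$. This proves (\ref{eq:goal}) for $\cS_R(T)$ and its subsets, with $\rho=1$ over $\mathbb C$ and with $\rho=d$ over $\mathbb R$.

The next two lemmas reduce the real value of $\rho$. The first uses the fact, familiar from the HOSVD \cite{hosvd}, that projection errors in different modes add in squares.

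\begin{lemma}[Blocks of modes]\label{l:block}
For $\F=\mathbb R$, $d\ge d_0$ and $T\in\cK_R$, the set $\cS_R(T)$ satisfies (\ref{eq:goal}) with $\rho=1+R/m$.
\end{lemma}

\begin{proof}
Let $L=\lceil\rho\ln d\rceil$. If $L>d$, then $\ln d\le\ln\rho+\ln\ln d$, and the claim follows from the case $\rho=d$. Otherwise split the modes into $B=\lceil d/L\rceil\le2d/L$ blocks of sizes $L_b\le L$. Then
\begin{equation}\label{eq:B}
R^2B\le\frac{4Rn}{\ln d},\qquad (L+1)\sqrt B\le3\sqrt{dL}\le3d .
\end{equation}

Fix a decomposition of $T$, and let $V\in\cK_R+\mathbb RT$ be a unit tensor. Its unfolding along block $b$ is $V_b=\sum_{i\le2R}u_{ib}z_i^\top$. Here the $u_{ib}$ are Kronecker products over the block, and those with $i>R$ are fixed by $T$. Embed the span of the $z_i$ isometrically in $\mathbb R^{2R}$. This gives a unit matrix $A_b=\sum_iu_{ib}\hat z_i^\top$ with $2R$ columns and $A_bA_b^\top=V_bV_b^\top$.

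As in (\ref{eq:map}), $A_b$ lies in the closure of a polynomial family of degree at most $L+1$ with $RL_b(m-1)+4R^2$ variables. Take a $\delta/\sqrt B$-net for its directions from Lemma \ref{l:poly}. Let $U_b$ be the column space of the net point nearest to $A_b$, and let $P_b$ be the orthogonal projector onto $U_b$. Then $\dim U_b\le2R$ and
\[
\|(I-P_b)V_b\|=\|(I-P_b)A_b\|\le\delta/\sqrt B .
\]
Acting on tensors, the $P_b$ commute, so their product $P$ satisfies $I-P\preceq\sum_b(I-P_b)$. Therefore $\|V-PV\|\le\delta$, and $PV/\|PV\|$ is within $2\delta$ of $V$.

The tensor $PV$ is a sum of $2R$ elementary products in $U_1\otimes\dots\otimes U_B$. For fixed spaces $U_b$, such sums form a polynomial family of degree $B$ with at most $4R^2B$ variables. A second use of Lemma \ref{l:poly} gives
\[
H(\cS_R(T),3\delta)\le(Rn+4R^2B)\,\phi(3\sqrt{dL}/\delta)+4R^2B\,\phi(B/\delta).
\]
By (\ref{eq:B}), the terms containing $R^2B$ total at most $CRn\ln(1/\delta)$. Since $L\le\min\{d,2\rho\ln d\}$, the remaining term has the form (\ref{eq:goal}). Rescaling $\delta$ finishes the proof.
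\end{proof}

We need some notation for expansions. Let $c=\bigotimes_sc^{(s)}$ have real unit factors. Let $Q_s$ act in mode $s$ as the orthogonal projector onto $(c^{(s)})^\perp$, and put $\Sigma_c=\sum_sQ_s$. Let $\Pi_{c,\ell}$ be the spectral projector of $\Sigma_c$ for the eigenvalues at most $\ell$. For $y_s\perp c^{(s)}$, the tensor
\[
\Pi_{c,\ell}\bigotimes_s(c^{(s)}+y_s)
\]
is the Taylor polynomial of degree $\ell$ of the product, as a function of $y\in\mathbb R^n$.

Covering by local Taylor polynomials is an idea of Yomdin \cite{yomdin}. We choose the centers at random, so that the truncation errors of the $R$ terms do not accumulate.

\begin{lemma}[Random truncation]\label{l:trunc}
For $\F=\mathbb R$, $d\ge d_0$ and $2\le\Omega<\infty$, the set $\cS_{R,\Omega}$ satisfies (\ref{eq:goal}) with $\rho=\ln(e\Omega)$.
\end{lemma}

\begin{proof}
We may assume $\rho\le d$. Let $\mathcal E$ be a $\frac12\sqrt{\rho/d}$-net of the unit sphere of $\mathbb R^m$ with at most $(C\sqrt{d/\rho})^{m-1}$ points. Let $O_{is}$, for $i\le R$ and $s\le d$, be independent Haar orthogonal matrices. Put $\tau=\delta/(2\Omega)$ and $\ell=\lceil e\rho+2\ln(1/\tau)\rceil\le C\rho/\delta$.

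Fix $V=\sum_i\lambda_ix_i\in\cS_{R,\Omega}$. Let $c_i^{(s)}$ be the almost surely unique point of $O_{is}\mathcal E$ nearest to $x_i^{(s)}$. Set $\hat x_i=\Pi_{c_i,\ell}x_i$ and $\hat V=\sum_i\lambda_i\hat x_i$. We can write $x_i=\alpha_i\bigotimes_s(c_i^{(s)}+y_{is})$ with $|\alpha_i|\le1$, $y_{is}\perp c_i^{(s)}$ and $\|y_{is}\|^2\le\rho/d$. The terms of the expanded product are orthogonal, so
\[
\|x_i-\hat x_i\|^2\le\sum_{j>\ell}\frac{\rho^j}{j!}\le e^{e\rho-\ell}\le\tau^2 .
\]

For each $s$, the law of $\hat x_i$ is invariant under the map $2x_i^{(s)}x_i^{(s)\top}-I$ applied in mode $s$. Only multiples of $x_i$ are fixed by all these maps, so $\E\hat x_i=\gamma x_i$. By orthogonal invariance $\gamma$ is the same for all $i$, and $|1-\gamma|\le\tau$. Since the $\hat x_i$ are independent,
\[
\E\|\hat V-V\|^2=(1-\gamma)^2+\sum_i\lambda_i^2\,\E\|\hat x_i-\gamma x_i\|^2\le(1+\Omega^2)\tau^2\le\delta^2/2 .
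\]
Thus $\|\hat V-V\|\le\delta$ with probability at least $1/2$.

Now take $P$ points of $\cS_{R,\Omega}$ with pairwise distances above $6\delta$. Some choice of the $O_{is}$ gives $\|\hat V-V\|\le\delta$ for at least half of them. For this choice, every $\hat V$ lies in one of $|\mathcal E|^{Rd}$ polynomial families, each of degree at most $\ell+1$ in $R(n+1)$ variables. Take $\delta$-nets for the directions of these families. Each point of the good half is within $3\delta$ of a net point, and no two share one. Hence
\[
\ln P\le\ln2+Rn\ln\big(C\sqrt{d/\rho}\big)+R(n+1)\,\phi(C\rho/\delta^2).
\]
This bounds $H(\cS_{R,\Omega},6\delta)$ and gives (\ref{eq:goal}).
\end{proof}

We turn to the lower bound, over either field. A \emph{random product} is a tensor $x=\bigotimes_sx^{(s)}$ whose factors are independent and uniform on the unit sphere of $\F^m$. It is symmetric, and $\E(x,z)^2=\|z\|^2/D$ for every $z$. Put
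\[
\theta=\beta n(\ln d-20),\qquad \kappa=d^{-1/3}.
\]
For $d\ge d_0$ we have $d\le\theta\le\kappa D$. We also use $M\le e^n$ and $md\le2n$.

\begin{lemma}[Overlap with a random product]\label{l:overlap}
Let $d\ge d_0$. Let $\xi=(x,x')$, where $x$ is a random product and $x'$ is a fixed unit rank-one tensor. Put $\bar\xi=\xi\mathbf 1_{|\xi|\le1/8}$. Then
\[
\mathbb P\{|\xi|>1/8\}\le\frac{e^{-\theta/2}}M,\qquad \E e^{u\bar\xi}\le\exp\frac{(1+\kappa)u^2}{2D}\quad(0\le u\le\theta).
\]
\end{lemma}

\begin{proof}
In each mode the squared modulus of the overlap has the law $\mathrm{Beta}(\beta/2,\beta(m-1)/2)$. Therefore
\[
\E\xi^{2q}\le\mu_q:=\prod_{j=0}^{q-1}r_j^d,\qquad r_j=\frac{\beta+2j}{\beta m+2j}\le\exp\Big(-\frac{\beta(m-1)}{2(m+j)}\Big).
\]
In particular $\mu_q\le(1+q/m)^{-\beta n/2}$. Markov's inequality with $q=md$ gives $\mathbb P\{|\xi|>1/8\}\le e^{9n}d^{-\beta n/2}\le e^{-\theta/2}/M$.

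Let $t_q=\theta^{2q}\mu_q/(2q)!$ and $q_0=m\lceil\sqrt d\,\rceil$. For $q\le q_0$ we have both $r_q\le(2q+1)/m$ and $r_q\le1-1/(10\sqrt d)$. Hence
\[
\frac{t_{q+1}}{t_q}\le\frac{\theta^2}{m^2}\,r_q^{d-2}\le(2d\ln d)^2e^{-(d-2)/(10\sqrt d)}\le\frac1d .
\]
Since $t_1=\theta^2/(2M)$, this gives $\sum_{q=2}^{q_0}t_q\le\theta^2/(dM)$. For the higher moments, the truncation gives
\[
\sum_{q>q_0}\frac{\theta^{2q}\,\E\bar\xi^{2q}}{(2q)!}\le8^{2q_0}\mu_{q_0}e^{\theta/8}\le e^{9n}d^{-\beta n/8}\le e^{-n}\le\frac{\theta^2}{dM}.
\]
Odd moments vanish, $\E\bar\xi^2\le1/D$, and $u^{2q}\le(u/\theta)^2\theta^{2q}$. So $\E e^{u\bar\xi}\le1+u^2/(2D)+2u^2/(dM)$, which is at most $1+(1+\kappa)u^2/(2D)$.
\end{proof}

The geometric weights and the term-by-term analysis below are borrowed from superposition coding \cite{cover,bj,vst}. There the dictionary is Gaussian. Here it consists of rank-one tensors, and Lemma \ref{l:overlap} replaces the Gaussian tail.

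\begin{lemma}[Planted rank-one terms]\label{l:lower}
For $d\ge d_0$ and all $R\ge1$, $w(\cS_{R,2})^2\ge(1-C/\ln d)\Psi(Rn\ln d)$.
\end{lemma}

\begin{proof}
We may assume $R\le\lceil D\ln d/\theta\rceil$, because at this rank $\Psi(Rn\ln d)\ge(1-1/d)M$ already, and the width increases with $R$. Then $R\le M$ and $R\theta\le2D\ln d$.

Take random products $x_1,\dots,x_R$, independent of each other and of $g$. Define
\[
Z_0=g,\qquad Z_i=\sqrt{1-\theta/D}\,Z_{i-1}+\sqrt\theta\,x_i .
\]
Then $\E\|Z_i\|^2=D$. Also $Z_i=a_0g+\sum_{j=1}^ia_jx_j$, with coefficients that depend on $i$ and satisfy
\[
0<a_j\le\sqrt\theta\quad(j\ge1),\qquad a_0^2+\frac1D\sum_{j\ge1}a_j^2=1 .
\]

We first bound the mutual information $I(x_i;Z_i)$ from below, using the event $(x,Z_i)\ge(1-\kappa)\sqrt\theta$. Suppose $x=x_i$. Then $(x,Z_i)-\sqrt\theta$ has second moment at most one, so the event has probability $p\ge1-1/(\kappa^2\theta)\ge1-\kappa$.

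Suppose instead that $x$ is an independent copy of $x_i$. Given $x$, the variables $(x,g),(x,x_1),\dots,(x,x_i)$ are independent. Truncate all but the first at $1/8$, and apply Chernoff's bound with parameter $\sqrt\theta$. By Lemma \ref{l:overlap} the event has probability
\[
p'\le\frac RMe^{-\theta/2}+e^{-(1-\kappa)\theta+(1+\kappa)\theta/2}\le2e^{-(1-3\kappa)\theta/2}.
\]
The data processing inequality for relative entropy now gives
\[
I(x_i;Z_i)\ge p\ln(1/p')-\ln2\ge\theta/2-3\kappa\theta .
\]
Consequently
\[
\mathsf h(Z_i)=I(x_i;Z_i)+\mathsf h(Z_{i-1})+\tfrac D2\ln(1-\theta/D)\ge\mathsf h(Z_{i-1})-4\kappa\theta .
\]
Since $\E\|Z_R\|^2=D$, the relative entropy of $Z_R$ with respect to $g$ is $\mathsf h(g)-\mathsf h(Z_R)\le4\kappa R\theta$.

The function $F(z)=\|z\|_{\cS_{R,2}}$ is nonnegative and $1$-Lipschitz. The variational formula for relative entropy and (\ref{eq:conc}) give the usual transportation bound \cite{blm}:
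\begin{equation}\label{eq:transport}
\E F(Z_R)-\E F(g)\le\inf_{t>0}\Big(\frac{4\kappa R\theta}t+\frac t2\Big)=\sqrt{8\kappa R\theta}.
\end{equation}

It remains to show that $F(Z_R)$ is large. Write $Z_R=a_0g+V$ with $V=\sum_{j\ge1}a_jx_j$, and put
\[
\Lambda=\sum_{j\ge1}a_j^2=D\big(1-(1-\theta/D)^R\big)\ge\beta\Psi(R\theta/\beta).
\]
The variables $(x_i,x_j)$, $i<j$, are uncorrelated and have variance $1/D$. So $\|V\|^2$ has mean $\Lambda$ and variance at most $2\Lambda^2/D$, and $\|V\|^2\ge(1-\kappa)\Lambda$ with probability at least $1-\kappa$. On this event $V/\|V\|\in\cS_{R,2}$, and the mean of $F(Z_R)$ over $g$ is at least $\|V\|$. Hence $\E F(Z_R)\ge(1-2\kappa)\sqrt\Lambda$.

Finally, $R\theta\le2\ln d\,\min\{R\theta,D\}\le4\Lambda\ln d$. Thus (\ref{eq:transport}) gives
\[
\sqrt\beta\,w(\cS_{R,2})=\E F(g)\ge\big(1-C\sqrt{\kappa\ln d}\big)\sqrt\Lambda .
\]
The claim follows from $\Psi(R\theta/\beta)\ge(1-20/\ln d)\Psi(Rn\ln d)$.
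\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We have $\cS_{R,2}\subset\cS_{R,\Omega}\subset\cS_R(T)$. Let $d\ge d_0$. Lemma \ref{l:lower} gives the lower bounds. The count for (\ref{eq:map}), together with Lemmas \ref{l:block} and \ref{l:trunc}, gives (\ref{eq:goal}) with the stated $\rho$. Lemma \ref{l:width} with $\delta=1/\ln d$ then bounds the squared width by
\[
\Big(1+\frac C{\ln d}\Big)\Psi\big(Rn(\ln(\rho d)+C\ln\ln d)\big).
\]
The upper bound follows from $\Psi(ax)\le a\Psi(x)$. This proves (\ref{eq:main}), and with it the last assertion for $d\ge d_0$.

Let $2\le d<d_0$. Lemma \ref{l:poly} for (\ref{eq:map}) and Lemma \ref{l:width} with $\delta=1/2$ give the upper bound $C\min\{M,Rn\}$. For the lower bound, fix $\min\{R,m^{d-1}\}$ parallel fibers. All unit tensors supported on them belong to $\cS_{R,2}$. They form the unit sphere of a space of dimension $\min\{Rm,M\}$, whose squared width is of this order.
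\end{proof}

\section{Reduction to the set of rank-one tensors}

In this section $\F=\mathbb R$. It is explained in \cite{pz} that cancellation prevents a reduction to rank one through Minkowski sums. For large $d$ a reduction holds nevertheless, with a much smaller error than in (\ref{eq:main}).

\begin{theorem}[Rank $R$ versus rank one]\label{th:one}
For $d\ge d_0$, $m\ge2$ and $1\le R\le d^{1/13}$,
\[
\Big|\frac{w(\cS_R)}{\sqrt R\,w(\cS_1)}-1\Big|\le C\sqrt{\frac{\ln(2R)}d}.
\]
In particular, $w(\cS_R)^2=(1+o(1))Rn\ln d$ uniformly in this range.
\end{theorem}

For unit rank-one tensors $x,y$, let $\varphi_s$ be the angle between $x^{(s)}$ and $y^{(s)}$. Put $\Delta(x,y)=(\sum_s\sin^2\varphi_s)^{1/2}$. The sine is the operator-norm distance between the projectors onto the two factors, so $\Delta$ satisfies the triangle inequality. Let $t=12R^2\ln d$.

We will group the terms of a decomposition into clusters with respect to $\Delta$. Different clusters span nearly orthogonal spaces, and a cluster of $r$ terms captures no more noise than $r$ separate terms. Both lemmas below rest on exact operator identities, so the size of the coefficients plays no role.

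\begin{lemma}[Distant families]\label{l:far}
Let $d\ge8$ and $R\le d$. Let $\{x_i\}$ and $\{y_j\}$ be families of at most $R$ unit rank-one tensors each, with $\Delta(x_i,y_j)^2\ge t$ for all $i,j$. Then $|(u,v)|\le d^{-2}\|u\|\|v\|$ for all $u\in\operatorname{span}\{x_i\}$ and $v\in\operatorname{span}\{y_j\}$.
\end{lemma}

\begin{proof}
Let the $p\le R^2$ pairs $(i,j)$ pick modes in turn, each taking the free mode in which its own $\sin^2\varphi_s$ is largest. The $k$-th pick of a pair is at least its $kp$-th largest value. So each pair collects a sum of at least $t/p-1\ge10\ln d$.

Let $a$ and $b$ be the products of the factors of $x_i$ and $y_j$ over the modes picked by $(i,j)$. Their overlap $\zeta=(a,b)$ satisfies $|\zeta|\le d^{-5}$. Let $O_{ij}$ act on these modes as $a(a-\zeta b)^\top/(1-\zeta^2)$. Then
\[
O_{ij}x_i=x_i,\qquad O_{ij}y_j=0,\qquad \|O_{ij}-aa^\top\|_2\le2d^{-5}.
\]
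The $O_{ij}$ act on disjoint sets of modes and hence commute. Therefore
\[
O=\prod_j\Big(I-\prod_i(I-O_{ij})\Big)
\]
fixes every $x_i$ and annihilates every $y_j$. Replacing each $O_{ij}$ by its $aa^\top$ makes $O$ symmetric, and changes it by at most $(1+2d^{-5})^p-1\le4d^{-3}$ in operator norm. Thus $\|O-O^\top\|_2\le d^{-2}$. It remains to note that $(u,v)=(Ou,v)-(u,Ov)$.
\end{proof}

\begin{lemma}[Close families]\label{l:close}
Let $r\le d$ and $\sigma\ge1$. Let $c,x_1,\dots,x_r$ be unit rank-one tensors with $\Delta(x_i,c)\le\sigma$. Then every unit $v\in\operatorname{span}\{x_i\}$ satisfies $\|v-\Pi_{c,\ell}v\|^2\le16r^2\sigma^2/\ell$ for $\ell\ge1$.
\end{lemma}

\begin{proof}
Let $X$ be a random variable whose law is the spectral measure of $\Sigma_c$ at $v$, and put $\nu=(\E X^r)^{1/r}$. For $k\le r$, summing over ordered tuples of distinct modes gives
\[
a_k^2:=\sum_{s_1,\dots,s_k}\|Q_{s_1}\cdots Q_{s_k}v\|^2=\E\,X(X-1)\cdots(X-k+1)\le\nu^k .
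\]
Write the projector onto $(x_i^{(s)})^\perp$ in mode $s$ as $Q_s+E_{is}$, so that $\sum_s\|E_{is}\|_2^2\le\sigma^2$. For distinct $s_1,\dots,s_r$ we have
\[
\prod_{i=1}^r(Q_{s_i}+E_{is_i})\,v=0,
\]
because the factors commute and the $i$-th one annihilates $x_i$. Expand the product and apply the triangle inequality in $\ell_2$ over all tuples. This gives
\[
a_r\le\sum_{j=1}^r\binom rj\sigma^ja_{r-j}\le\nu^{r/2}\big((1+\sigma/\sqrt\nu)^r-1\big).
\]
Suppose that $\nu>16r^2\sigma^2$. Then $a_r\le(e^{1/4}-1)\nu^{r/2}$. But also $a_r^2\ge\E(X-r)_+^r\ge(\nu-r)^r\ge\frac{15}{16}\nu^r$, a contradiction. Hence $\E X\le\nu\le16r^2\sigma^2$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
Assume $R\ge2$ and write $w_1=w(\cS_1)$. By Theorem \ref{th:main}, $w_1^2=(1+o(1))n\ln d$. For $r\le R$, let $\mathcal C_r$ consist of the unit tensors in the span of some $x_1,\dots,x_r$ with $\Delta(x_i,x_1)\le r\sqrt t$ for all $i$. Thus $\mathcal C_1=\cS_1$.

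A product of $d^{-1/2}$-nets has at most $(C\sqrt d)^n$ elements, and contains a center $c$ with $\Delta(x_1,c)\le1$. Apply Lemma \ref{l:close} with $\sigma=2r\sqrt t$. It shows that $v\in\mathcal C_r$ is within $\delta$ of $\Pi_{c,\ell}v$ for $\ell=\lceil64r^4t/\delta^2\rceil$. For fixed $c$, these projections lie in the closure of a polynomial family of degree at most $\ell+1$ in $r(n+1)$ variables. By Lemma \ref{l:poly},
\[
H(\mathcal C_r,3\delta)\le n\ln(C\sqrt d)+r(n+1)\,\phi\big(Cr^4R^2\delta^{-3}\ln d\big).
\]
Lemma \ref{l:width} with $\delta=1/\ln d$ now gives
\[
\frac{w(\mathcal C_r)^2}{rn\ln d}\le\frac1r+\frac{8\ln r}{\ln d}+\frac4{13}+C\frac{\ln\ln d}{\ln d}.
\]
The right side is convex in $\ln r$. It is at most $12/13+o(1)$ at both $r=2$ and $r=d^{1/13}$. Hence $w(\mathcal C_r)\le\sqrt r\,w_1$ for all $1\le r\le R$. By (\ref{eq:conc}), the variable $\Gamma=\max_{r\le R}\|N\|_{\mathcal C_r}/\sqrt r$ satisfies $\E\Gamma\le w_1+\sqrt{2\ln R}$.

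Given $V=\sum_i\lambda_ix_i\in\cS_R$, join $i$ and $j$ when $\Delta(x_i,x_j)^2<t$. Let the connected components have sizes $r_a$ and partial sums $v_a$. Each nonzero $v_a$ is a multiple of an element of $\mathcal C_{r_a}$. Lemma \ref{l:far} gives $1=\|V\|^2\ge(1-1/d)\sum_a\|v_a\|^2$. Therefore
\[
(N,V)\le\Gamma\sum_a\sqrt{r_a}\,\|v_a\|\le\Gamma\sqrt{\frac R{1-1/d}} .
\]
Taking the supremum and the expectation proves the upper estimate.

For the lower estimate let $k=\lceil\log_2R\rceil$, and let $w'$ be the rank-one width in dimensionality $d-k$. Fixing the first $k$ indices in $R$ different ways gives $R$ disjoint slices of $N$. Combining their best unit rank-one tensors with weights $R^{-1/2}$ shows that $w(\cS_R)\ge\sqrt R\,w'$. On the other hand, rounding the first $k$ factors to $(1/d)$-nets loses at most $(k/d)\|N\|_{\cS_1}$. Each fixed choice of these factors contracts $N$ to a standard Gaussian tensor of dimensionality $d-k$. So (\ref{eq:conc}) gives
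\[
(1-k/d)\,w_1\le w'+\sqrt{2k(m-1)\ln(Cd)}\le w'+C\sqrt{k/d}\;w_1 .\qedhere
\]
\end{proof}

\section{Comparison with numerical observations}

By (\ref{eq:err}) and Theorem \ref{th:main}, for all $m,d,R$ and $T\in\cK_R$,
\[
\E\,\varepsilon(T,N)\le C\sqrt{Rmd\ln d}.
\]
This is the law for the canonical format that was fitted to experiments in \cite{pz}. The same two results determine the worst case exactly. For all ranks over $\mathbb C$, and for $R\le md^{o(1)}$ over $\mathbb R$,
\begin{equation}\label{eq:filter}
\sup_{T\in\cK_R}\frac{\E\,\varepsilon(T,N)}{\E\|N\|}=(2+o(1))\sqrt{1-d^{-Rd(m-1)/M}},\qquad d\to\infty .
\end{equation}
The rank-one experiments of \cite{pz} follow a curve without the factor $\ln d$. This is consistent with (\ref{eq:filter}), which concerns the worst signal and the worst admissible algorithm. It does show that the factor cannot be removed under the fitting condition alone.

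\section{Discussion}

The leading constant allows different reshapings of the same data to be compared. For fixed $R$ and $m$ and growing $M$, the square of the worst expected error is asymptotic to
\[
4R\,\frac{m-1}{\ln m}\,\ln M\,\ln\ln M .
\]
This is smallest for $m=2$, whereas the cruder count $md$ would favor $m=3$. The complex case covers the quantized steering vectors discussed in \cite{pz}.

Two limitations remain. First, the statements about the leading constant are asymptotic in $d$. We have not optimized $C$ or $d_0$, and for small $d$ we determine only the order of the width. Second, for real tensors with $R$ beyond $\max\{d^{1/13},md^{o(1)}\}$ and unrestricted coefficients, our bounds on the width may differ by a factor of up to $\sqrt2+o(1)$. We expect the lower bound to be the true value. By Theorem \ref{th:main}, an excess by a constant factor would require coefficient vectors of norm at least $\exp(d^{c})$ for some $c>0$.

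\end{document}
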